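\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{L^{\delta,\eta}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}
\baselineskip=15pt

\title[Isaacs equations and games with explosion]{A canonical solution to Isaacs equations with local conditions and the value of games with explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35K55, 35A02, 49L25, 91A15, 91A23}
\keywords{Cauchy problem, Isaacs equation, explosion, minimal solution, Khasminskii test, stochastic game}

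\begin{abstract}
We study nondegenerate parabolic Isaacs equations with locally Lipschitz coefficients, allowing the controlled process to explode. The only global hypothesis is the existence of a weight which makes the payoff integrable. It holds if the payoffs are bounded and the zero order coefficient is bounded above. We prove that exactly one viscosity solution is the least nonnegative supersolution where it is positive and the greatest nonpositive subsolution where it is negative. It is classical if the diffusion matrix is uncontrolled. It equals the lower value of the game stopped at explosion, and this game has a value under the Isaacs condition. Bounded solutions are unique for all bounded payoffs and all zero order coefficients bounded above if and only if Khasminskii's test holds jointly for both players. Finally, no sequence of approximations which use the coefficients only on bounded sets converges to the value for all locally Lipschitz drifts.
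\end{abstract}

\maketitle

\section{Introduction}

This paper is about uniqueness for the terminal value problem
\begin{equation}\label{eq}
\begin{cases}
F[u]:=\displaystyle\max_{\delta\in D}\min_{\eta\in\Gamma}\bigl(\LL u+h(x,t,\delta,\eta)u+f(x,t,\delta,\eta)\bigr)=0, & t<T,\\
u(x,T)=\beta(x),
\end{cases}
\end{equation}
where $D$ and $\Gamma$ are compact metric spaces, $x\in\R^N$ and
\[
\LL u:=u_t+\tfrac12\Tr\bigl(a(x,t,\delta,\eta)D_x^2u\bigr)+i(x,t,\delta,\eta)\cdot D_xu .
\]

Zawisza \cite[Corollary 3.1]{Z} proved that \eqref{eq} has a bounded classical solution when $a$ is uncontrolled and nondegenerate, the data are locally Lipschitz, $f$ and $\beta$ are bounded and $h$ is bounded above. He imposes no growth condition on $a$ or $i$. The purpose of such a theorem is to solve stochastic games and robust control problems. Under these conditions, however, the state process can explode, and then there may be many bounded solutions. One would like to know whether the game still has a value, which solution it is, and when there is no other solution.

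For linear equations the answers go back to Feller \cite{Fe} and Khasminskii \cite{Kh}; see also Metafune et al.\ \cite{MPW}. For nonnegative data there is a least nonnegative solution, which corresponds to the process killed at explosion. Signed data are treated by subtraction. When $h=0$, uniqueness of bounded solutions is equivalent to non-explosion. For \eqref{eq} subtraction is not available, and the results known to us control the behaviour at infinity by assumption. Fleming and Souganidis \cite{FS} and Buckdahn and Li \cite{BL} use globally Lipschitz coefficients, S\^{\i}rbu \cite{Si} assumes linear growth, and Krylov \cite{Kr} treats games in domains with bounded coefficients. The uniqueness theorems of Da Lio and Ley \cite{DL} need growth conditions, and the semilinear theory of Angiuli and Lunardi \cite{AL} uses a Lyapunov function.

We show that the linear theory has a counterpart for Isaacs equations. We assume that the coefficients are locally Lipschitz, that $a$ is positive definite, and that there is a weight which makes the payoff integrable. This covers both sets of hypotheses under which the Isaacs equation is solved in \cite{Z}. We also allow $a$ to be controlled, and the state space to be an arbitrary open set.

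Our main result, Theorem \ref{main}, says that exactly one solution $u$ has the following two properties:
\begin{itemize}
\item on the set $\{u>0\}$ it is the least nonnegative supersolution;
\item on the set $\{u<0\}$ it is the greatest nonpositive subsolution.
\end{itemize}
We call it the Feller solution. It is classical in the semilinear case and a continuous viscosity solution in general. Informally, the two properties say that the player who is ahead can collect the advantage without relying on explosion. Theorem \ref{game} identifies $u$ with the lower value of the game in which all payments stop at explosion. Under the Isaacs condition this game therefore has a value. The $\eps$-optimal strategies we construct depend on the path, and we do not claim that a saddle point exists.

Two further results show why a selection rule of this kind is needed. By Theorem \ref{khas}, bounded solutions are unique for all bounded $f,\beta$ and all $h$ bounded above if and only if one Lyapunov function serves all pairs of controls. It is not enough that each player is able to prevent explosion. By Theorem \ref{trunc}, no truncation scheme converges to the value for all locally Lipschitz drifts, even for Bellman equations in the plane with $a=I$. In particular, the compactness argument of \cite{Z} can produce a classical solution which is not the value.

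Several ideas come from earlier work. Treating positive and negative values differently is the basis of Everett's theory of finite recursive games \cite{Ev}. In discrete time with countably many states, the existence of a value is known for much more general payoffs; see Maitra and Sudderth \cite{MS} and Martin \cite{Ma}. Our Lemma \ref{stage} adapts the stochastic Perron method of S\^{\i}rbu \cite{Si}. The construction in Proposition \ref{fixed} follows the converse Khasminskii theorems of Mari and Valtorta \cite{MV} and Mari and Pessoa \cite{MP}, which concern elliptic maximum principles at infinity.

The paper is organized as follows. In Section 2 we prove existence and uniqueness of the Feller solution by analytic arguments. In Section 3 we identify it with the value. Section 4 deals with the other solutions and with truncations.

\section{General results}

Fix real numbers $T_0<T$ and a relatively open subset $Q$ of $\R^N\times(T_0,T]$. The main case is $Q=\R^N\times(T_0,T]$. Data given on $[0,T]$ can be continued to $t<0$ as in \cite{Z}. We write $z=(x,t)$. Open sets and boundaries are understood relative to $Q$. For $G\subset Q$ we put $G_T=G\cap\{t=T\}$.

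\begin{as}\label{as}
\text{ }
\begin{itemize}
\item[{\bf A1)}] The functions $\sigma,i,h,f$ are continuous on $Q\times D\times\Gamma$. They are Lipschitz continuous in $z$ on compact subsets of $Q$, uniformly in $(\delta,\eta)$. The function $\beta$ is continuous on $Q_T$.
\item[{\bf A2)}] The $N\times N$ matrix $\sigma$ is invertible at every point, and $a=\sigma\sigma^T$.
\item[{\bf A3)}] There is a strictly positive $\omega\in\mathcal C(Q)\cap\mathcal C^{2,1}(Q\setminus Q_T)$ such that $|\beta|\le\omega$ on $Q_T$ and
\[
\LL\omega+h\omega+|f|\le0\qquad\text{for }t<T\text{ and all }\delta,\eta .
\]
\end{itemize}
\end{as}

If $f,\beta$ are bounded and $h$ is bounded above, then {\bf A3} holds with $\omega=Ce^{\lambda(T-t)}$, whatever $\sigma$ and $i$ are. Under Assumption 4 of \cite{Z} one can take
\[
\omega=B\exp\bigl(Ae^{\lambda(T-t)}\sqrt{1+|x|^2}+\lambda'(T-t)\bigr),
\]
with first $\lambda$ and then $\lambda'$ large. Proposition \ref{weight} will show that {\bf A3} is an integrability condition on the payoff.

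A \emph{subsolution} in an open set $G\subset Q$ is a continuous function $u$ on $G$ such that $F[u]\ge0$ in the viscosity sense in $G\setminus G_T$ and $u\le\beta$ on $G_T$. \emph{Supersolutions} satisfy the opposite inequalities, and a \emph{solution} is both. If $G$ is not mentioned, then $G=Q$. Each statement about subsolutions in this section has a mirror image for supersolutions, with the same proof.

We use the following standard local facts. They require only {\bf A1} and {\bf A2}.
\begin{itemize}
\item[(L1)] Let $u$ be a subsolution and $v$ a supersolution in $G$. If $u\le v$ outside a compact subset of $G$, then $u\le v$ in $G$. Here $v$ may be merely lower semicontinuous. See \cite[Example 3.6 and Section 8]{CIL}.
\item[(L2)] Let $C=B\times(t_1,t_2)$, where $B$ is a ball and $\overline B\times[t_1,t_2]\subset Q\setminus Q_T$. The equation $F[u]=0$ has a solution in $\mathcal C(\overline C)$ with any continuous data on the lateral boundary and on $\{t=t_2\}$. See \cite{CKLS}.
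\item[(L3)] A locally bounded family of solutions is locally equicontinuous for $t<T$, and locally uniform limits satisfy the equation. See \cite{W,CIL}.
\item[(L4)] Suppose that $a$ does not depend on the controls, or that one of the sets $D,\Gamma$ is a single point. Then solutions are of class $\mathcal C^{2,1}$ for $t<T$, and locally bounded families of solutions are precompact in $\mathcal C^{2,1}_{loc}$ there. These are the Schauder and Evans--Krylov estimates; see \cite{Li,W}.
\end{itemize}

We also need barriers at a point $(x_0,T)\in G$. Given $\eps>0$, put
\begin{equation}\label{bar}
\varphi^\pm=\beta(x_0)\pm\bigl(\eps+A|x-x_0|^2+A'(T-t)\bigr)
\end{equation}
on $B=\{|x-x_0|<r,\ T-r<t\le T\}$. Take $r$ small, then $A$ large, then $A'$ large. Then $\pm(\LL\varphi^\pm+h\varphi^\pm+f)\le0$ in $B$ for all controls, $\varphi^-\le\beta\le\varphi^+$ on $\overline B\cap Q_T$, and $\pm\varphi^\pm$ is as large as we wish on $\partial B$. By (L1), these barriers extend (L3) up to $t=T$.

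Subsolutions can be pasted in the usual way. If $u$ is a subsolution in $G$ and $w$ is one in $G'\subset G$, then the function equal to $\max(u,w)$ in $G'$ and to $u$ elsewhere is a subsolution, provided it is continuous. This gives the following form of Perron's method.

\begin{lem}\label{perron}
Assume {\bf A1} and {\bf A2}. Let $\PP$ be a nonempty family of subsolutions in $G$, locally uniformly bounded above, such that
\begin{enumerate}[\rm(a)]
\item the maximum of two members is a member;
\item if $u\in\PP$ and $\bar u\ge u$ is a subsolution equal to $u$ outside a compact subset of $G$, then $\bar u\in\PP$.
\end{enumerate}
Then $U=\sup\PP$ is a solution in $G$. On every compact subset of $G$ it is a uniform limit of members of $\PP$.
\end{lem}

\begin{proof}
Fix $u_0\in\PP$. By (a) we need only consider members $u\ge u_0$. Let $C$ be a cylinder as in (L2) with $\overline C\subset G$, and let $\tilde u$ be the solution in $C$ with boundary data $u$. Put $\chi=e^{\lambda(T-t)}/(t-t_1)$, where $\lambda\ge h$ on $C$. Subtracting $\eps\chi$ preserves subsolutions in $C$. Applying (L1) after this subtraction, we see that $\tilde u\ge u$ and that $\tilde u$ increases with $u$.

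The function equal to $\max(u,\tilde u-\eps\chi)$ in $C$ and to $u$ elsewhere coincides with $u$ near $\partial C$. By (b) it belongs to $\PP$. Hence in $C$ the function $U$ is the supremum of the bounded, upward directed family of solutions $\tilde u$. By (L3) it is a solution there.

Near a point of $G_T$ we have $U\le\varphi^+$ by (L1). We also have $U\ge\varphi^-$, because $\varphi^-$ can be pasted into $u_0$. So $U$ is continuous and equal to $\beta$ at such points. The last assertion follows from (a) and Dini's theorem.
\end{proof}

From now on Assumption \ref{as} is in force, unless stated otherwise. It follows directly from {\bf A3} that if $u$ is a subsolution and $c\ge0$, then
\begin{equation}\label{scale}
u-c\,\omega\quad\text{and}\quad(1+c)u-c\,\omega\quad\text{are subsolutions.}
\end{equation}
For the second function, the error $-cf$ caused by the factor $1+c$ is compensated by $-c(\LL\omega+h\omega)\ge c|f|$, for each pair of controls.

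\begin{defn}
A subsolution $u$ is \emph{tight} if $u\le w$ on $\{u>0\}$ for every supersolution $w\ge0$ in $\{u>0\}$. A supersolution $v$ is \emph{tight} if $v\ge w$ on $\{v<0\}$ for every subsolution $w\le0$ in $\{v<0\}$. A \emph{Feller solution} is a function which is both a tight subsolution and a tight supersolution.
\end{defn}

Nonpositive subsolutions and nonnegative supersolutions are tight. The next lemma turns tightness into approximation by functions with compact support.

\begin{lem}\label{bump}
Let $u$ be a solution which is tight as a subsolution. Let $K\subset Q$ be compact and $\eps>0$. There is a continuous function $\psi$ on $Q$, with compact support contained in $\{u>0\}$, which is a subsolution in $\{\psi>0\}$ and satisfies
\[
0\le\psi\le u^+\ \text{ on }Q,\qquad\psi\ge u^+-2\eps\omega\ \text{ on }K .
\]
\end{lem}

\begin{proof}
Let $G=\{u>0\}$, which we may assume to be nonempty. Choose a smooth $\kappa\ge0$ on $Q$ with $\eps\kappa\omega\ge|f|$ for all controls. In $G$ consider the problem
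\begin{equation}\label{pen}
F[w]+\kappa w^-=0,\qquad w=\beta\ \text{ on }G_T .
\end{equation}
Since $\kappa w^-=\max_{0\le s\le1}(-s\kappa w)$, this problem has the form \eqref{eq} and satisfies {\bf A1} and {\bf A2}. The function $u$ solves it in $G$. The function $-\eps\omega$ is a subsolution, by the choice of $\kappa$ and because $\beta>0$ on $G_T$.

Let $\PP$ consist of the subsolutions $w\ge-\eps\omega$ of \eqref{pen} which equal $-\eps\omega$ outside a compact subset of $G$. By (L1) all of them satisfy $w\le u$. By Lemma \ref{perron}, $U=\sup\PP$ solves \eqref{pen}, and so $F[U]\le0$. Therefore $U+\eps\omega$ is a nonnegative supersolution of \eqref{eq} in $G$, and tightness gives $u\le U+\eps\omega$.

Choose $w\in\PP$ with $w\ge u-2\eps\omega$ on the compact set $K\cap\{u\ge2\eps\omega\}$. Then $\psi=w^+$, extended by zero, has the required properties.
\end{proof}

\begin{thm}\label{main}
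Under Assumption \ref{as}, problem \eqref{eq} has exactly one Feller solution $u$. It satisfies $|u|\le\omega$. Every tight subsolution lies below $u$, and every tight supersolution lies above $u$. If $a$ does not depend on the controls, then $u\in\mathcal C^{2,1}(Q\setminus Q_T)\cap\mathcal C(Q)$.
\end{thm}

\begin{proof}
\emph{Existence.} Let $\PP$ be the family of all tight subsolutions. It contains $-\omega$. Its members are at most $\omega$, because $\omega$ is a nonnegative supersolution. We will use the following restatement of tightness:
\begin{equation}\label{larger}
\begin{gathered}
\text{if $u_1\in\PP$ and $w\ge0$ is a supersolution in an open set}\\
\text{$G\supset\{u_1>0\}$, then $u_1\le w$ in $G$.}
\end{gathered}
\end{equation}
This gives condition (a) of Lemma \ref{perron} at once.

To check (b), let $\bar u\ge u_1$ be a subsolution which equals $u_1\in\PP$ outside a compact set $K$. Let $w\ge0$ be a supersolution in $G=\{\bar u>0\}$, and let $c>0$. By \eqref{larger}, the inequality $\bar u\le w+c\,\omega$ holds in $G$ outside the compact subset $K\cap\{\bar u\ge c\,\omega\}$. By (L1) it holds in all of $G$. Letting $c\to0$ we get $\bar u\in\PP$.

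Thus $u=\sup\PP$ is a solution with $|u|\le\omega$. By \eqref{larger} it is a tight subsolution.

Now let $w\le0$ be a subsolution in $\{u<0\}$. Let $\bar u$ equal $\max(u,w)$ in this set and $u$ elsewhere. Then $u\le\bar u\le u^+$, so $\bar u$ is continuous at the points where $u=0$. Hence $\bar u$ is a subsolution. It has the same positive part as $u$, so it is tight. It follows that $\bar u\le u$, that is, $w\le u$. This proves that $u$ is a Feller solution.

\emph{Uniqueness.} In the same way, the infimum $v$ of all tight supersolutions is a Feller solution with $|v|\le\omega$. Every Feller solution lies between $v$ and $u$. It remains to prove that $u\le v$. Suppose that
\[
m:=\sup_Q\frac{u-v}{\omega}>0 .
\]
Note that $m\le2$. Let $\psi$ be any function given for $u$ by Lemma \ref{bump}. By \eqref{scale}, $(1+m)\psi-m\omega$ is a subsolution in $G=\{\psi>0\}$. In $G$ we have $u>0$, and therefore $v>-m\omega$. So for $c>0$ the inequality
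\[
(1+m)\psi-m\omega\le v+c\,\omega
\]
holds in $G$ outside the compact subset $\{(1+m)\psi\ge c\,\omega\}$. By (L1) it holds in all of $G$.

Let $c\to0$ and let $\psi$ approach $u^+$. We obtain $(1+m)u-v\le m\omega$ on $\{u>0\}$. Together with the definition of $m$ this gives
\[
u-v\le m\omega-mu^+\qquad\text{on }Q .
\]
The mirror argument gives $u-v\le m\omega-mv^-$. We average the two inequalities and use $u^++v^-\ge u-v$. The result is
\[
\Bigl(1+\frac m2\Bigr)(u-v)\le m\omega\qquad\text{on }Q .
\]
Hence $(1+m/2)m\le m$, a contradiction.

The regularity statement is (L4).
\end{proof}

If $f\ge0$ and $\beta\ge0$, then $0$ is a tight subsolution, and the Feller solution is the least nonnegative solution.

\section{The stochastic game}

Fix a filtered probability space satisfying the usual conditions and carrying an $N$-dimensional Brownian motion $W$. \emph{Controls} are progressively measurable processes $\delta$ and $\eta$ with values in $D$ and $\Gamma$. Given $z=(x,t)\in Q$, write $Z_s=(X_s,s)$, where
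\[
dX_s=i(Z_s,\delta_s,\eta_s)\,ds+\sigma(Z_s,\delta_s,\eta_s)\,dW_s,\qquad X_t=x .
\]
The solution exists and is unique up to the time $\zeta$ by which $Z$ has left every compact subset of $Q$. We put $\zeta=\infty$ if $Z$ stays in a compact set on $[t,T]$. Otherwise we say that the process \emph{explodes}. Let
\[
e_s=\exp\int_t^sh(Z_r,\delta_r,\eta_r)\,dr,\qquad R_s=\int_t^se_rf(Z_r,\delta_r,\eta_r)\,dr .
\]
The payoff is
\[
J(z,\delta,\eta)=\E\bigl[R_{T\wedge\zeta}+e_T\beta(X_T)\mathbf 1_{\{\zeta=\infty\}}\bigr].
\]
By {\bf A3}, It\^o's formula and Fatou's lemma,
\begin{equation}\label{int}
\begin{gathered}
\E\Bigl[\int_t^{T\wedge\zeta}e_s|f|\,ds+e_T|\beta(X_T)|\mathbf 1_{\{\zeta=\infty\}}\Bigr]\le\omega(z),\\
\E\bigl[e_\tau\omega(Z_\tau)\mathbf 1_{\{\tau<\zeta\}}\bigr]\le\omega(z)
\end{gathered}
\end{equation}
for every stopping time $\tau$ with values in $[t,T]$.

A \emph{strategy} is a Borel nonanticipating function of the state path, with values in the player's control set. We require that along each continuous path in $Q$, defined on a compact time interval, it is a right continuous step function with finitely many jumps. These are essentially the elementary strategies of \cite{Si}.

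When a strategy is played against a control, the state equation is solved from one jump to the next. The jumps cannot accumulate inside a compact set, since the coefficients are bounded there and the path would extend continuously to the accumulation time. So the state is again well defined up to $\zeta$. Denoting the strategies of the two players by $\alpha$ and $\gamma$, we define the lower and upper values
\[
V^-(z)=\sup_\alpha\inf_\eta J(z,\alpha,\eta),\qquad V^+(z)=\inf_\gamma\sup_\delta J(z,\delta,\gamma).
\]

We first show how the maximizer can use a subsolution inside a compact set.

\begin{lem}\label{stage}
Assume {\bf A1} and {\bf A2}. Let $\psi$ be a subsolution in $G$, let $K\subset G$ be compact and let $\eps>0$. Put $\hat\psi=\psi$ for $t<T$ and $\hat\psi=\beta$ for $t=T$. There are a compact set $K'\subset G$, a strategy of the maximizer and a stopping rule $\theta$, the last two Borel in the starting point $z\in K$, such that for every control $\eta$:
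\begin{enumerate}[\rm(i)]
\item $Z$ stays in $K'$ up to $\theta$, and $\theta=T$ or $Z_\theta\notin K$;
\item $\E[R_\theta+e_\theta\hat\psi(Z_\theta)]\ge\psi(z)-\eps$.
\end{enumerate}
The same holds conditionally if the strategy is started at a stopping time.
\end{lem}

\begin{proof}
A \emph{patch} is a triple $(B,\varphi,\delta)$ with the following properties. The set $B$ is open and has compact closure in $G$. The function $\varphi$ is smooth near $\overline B$, and $\varphi\le\beta$ on $\overline B\cap Q_T$. Finally $\delta\in D$ and
\[
\LL\varphi+h\varphi+f\ge0\qquad\text{in }B\text{ for all }\eta\in\Gamma .
\]
For a finite family $\FF$ of patches, let $w_\FF(z)$ be the largest of the numbers $\varphi(z)$, taken over the patches with $z\in B$, and of the number $\psi(z)$ if $z\notin K$. The maximum of the empty set is $-\infty$. The function $w_\FF$ is lower semicontinuous in $G$. We call $\FF$ \emph{closed} if $\varphi<w_\FF$ on $\partial B$ for each of its patches. A finite union of closed families is closed.

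Let $G_0\supset K$ be open with compact closure in $G$. For large $\lambda$ and $M$, the single patch $(G_0,-Me^{\lambda(T-t)},\delta)$ forms a closed family $\FF_0$. Let $U$ be the supremum of $w_\FF$ over all closed families. It is lower semicontinuous, $U>-\infty$, and $U\ge\psi$ outside $K$.

We claim that $U$ satisfies the supersolution inequalities. Suppose that a smooth $\varphi$ touches $U$ strictly from below at a point $z_0\notin G_T$, and that $F[\varphi](z_0)>0$. Then there are $\delta\in D$, a small ball $B$ around $z_0$ and $c>0$ such that $(B,\varphi+c,\delta)$ is a patch and $\varphi+c<U$ on $\partial B$. By compactness, $\varphi+c<w_\FF$ on $\partial B$ for some closed $\FF$. Adding the new patch to $\FF$ gives $U(z_0)\ge\varphi(z_0)+c$, which is absurd. Adding a barrier $\varphi^-$ from \eqref{bar} to $\FF_0$ shows that $U\ge\beta$ on $G_T$. This proves the claim.

For large $M$ we can now apply (L1) in $G_0$ to $\psi$ and the finite supersolution $\min(U,Me^{\lambda(T-t)})$. This gives $U\ge\psi$. By compactness there is a closed family $\FF$ with $w_\FF>\psi-\eps$ on $K$. Let $K'$ be the union of the closures of its sets $B$.

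The maximizer starts with a patch for which $z\in B$ and $\varphi(z)>\psi(z)-\eps$. She uses its action $\delta$ until $Z$ reaches $\partial B$ or the time reaches $T$. At time $T$ she stops. At an earlier point of $\partial B$, closedness leaves her at least one of two options:
\begin{itemize}
\item the point is outside $K$ and $\psi>\varphi$ there, and she stops;
\item the point lies in another patch whose function is larger there, and she switches to that patch.
\end{itemize}
Each option remains available in a neighbourhood of the point. Since $K$ and the sets $\partial B$ are compact, the choices can be made Borel, and such that each patch is entered at a distance at least $\rho$ from its boundary, for a fixed $\rho>0$. Thus a continuous path produces only finitely many switches, and (i) holds.

Let $\varphi$ denote the function of the current patch. By It\^o's formula, $R_s+e_s\varphi(Z_s)$ is a submartingale between switches. It is bounded, and it can only increase at a switch or when $\varphi$ is replaced by $\hat\psi$ at time $\theta$. This gives (ii) and its conditional version.
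\end{proof}

\begin{thm}\label{game}
Under Assumption \ref{as}, $V^-$ is the Feller solution of \eqref{eq}, and $V^+$ is the Feller solution of the problem with $\min_\eta\max_\delta$ in place of $\max_\delta\min_\eta$. In particular, if the two operators coincide (the Isaacs condition), then the game has a value.
\end{thm}

\begin{proof}
Let $u$ be the Feller solution of \eqref{eq}. Fix $z\in Q$ and $\eps>0$, and put $\eps_n=2^{-n}\eps$. Let $K_n$ be increasing compact sets whose interiors cover $Q$. The maximizer plays in rounds. Round $n$ ends at a time $\tau_n$, with $Z_{\tau_n}$ in a compact set $C_n$ which does not depend on $\eta$. We start with $\tau_0=t$ and $C_0=\{z\}$. Each round has two parts.

In the first part she applies Lemma \ref{stage} to $u$ and the set $K_n\cup C_{n-1}$, with an error not exceeding $\eps_n\omega$ on that set. This part ends at a time $\theta_n$, with $Z_{\theta_n}$ in a compact set $C_n'$.

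For the second part, take $\psi_n$ from Lemma \ref{bump} with $\psi_n\ge u^+-\eps_n\omega$ on $C_n'$. The set $A_n=\{\psi_n\ge\eps_n\omega\}$ is a compact subset of $\{\psi_n>0\}$. If $\theta_n=T$ or $Z_{\theta_n}\notin A_n$, put $\tau_n=\theta_n$. Otherwise she applies Lemma \ref{stage} to $\psi_n$, with $G=\{\psi_n>0\}$, $K=A_n$ and an error not exceeding $\eps_n\omega$. The resulting stopping time is $\tau_n$.

A path contained in $K_n$ does not complete round $n$ before time $T$. So the rounds define a strategy $\alpha$. Moreover, $\tau_n=T$ for large $n$ if $\zeta=\infty$. If the process explodes, then $\tau_n<\zeta$ and $\tau_n\uparrow\zeta$.

Fix a control $\eta$ and put
\[
Y_s=R_s+e_su(Z_s),\qquad Y_n'=Y_{\tau_n}-e_{\tau_n}u^+(Z_{\tau_n})\mathbf 1_{\{\tau_n<T\}} .
\]
Lemma \ref{stage} and \eqref{int} give $\E Y_{\theta_n}\ge\E Y_{\tau_{n-1}}-\eps_n\omega(z)$. We claim that
\begin{equation}\label{round}
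\E Y_n'\ge\E Y_{\theta_n}-3\eps_n\omega(z).
\end{equation}
There are three cases. If $\theta_n=T$, then $Y_n'=Y_{\theta_n}$. If $\theta_n<T$ and $Z_{\theta_n}\notin A_n$, then $u^+\le2\eps_n\omega$ at $Z_{\theta_n}=Z_{\tau_n}$. In the remaining case either $\tau_n=T$, or $u>0$ and $\psi_n<\eps_n\omega$ at $Z_{\tau_n}$. Either way,
\[
Y_n'\ge R_{\tau_n}+e_{\tau_n}\hat\psi_n(Z_{\tau_n})-\eps_ne_{\tau_n}\omega(Z_{\tau_n}).
\]
By Lemma \ref{stage}, the conditional expectation at time $\theta_n$ of the first two terms is at least $Y_{\theta_n}-2\eps_ne_{\theta_n}\omega(Z_{\theta_n})$. Now \eqref{round} follows from \eqref{int}.

Since $Y_{\tau_n}\ge Y_n'$, induction gives $\E Y_n'\ge u(z)-4\eps\omega(z)$ for all $n\ge1$. On the other hand,
\[
Y_n'\le R_{\tau_n}+e_T\beta(X_T)\mathbf 1_{\{\tau_n=T\}} .
\]
By \eqref{int} and dominated convergence, the expectation of the right hand side tends to $J(z,\alpha,\eta)$. Hence $V^-\ge u$.

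For the opposite inequality we use the mirror argument, with one change in Lemma \ref{stage}. If $F[\varphi](z_0)<0$, compactness of $D$ gives a Borel map $\delta\mapsto\eta(\delta)$ with finitely many values such that $L^{\delta,\eta(\delta)}\varphi+h\varphi+f<0$ near $z_0$, uniformly in $\delta$. A patch of the minimizer carries such a map instead of a single action.

Given a strategy $\alpha$, the minimizer applies the map of the current patch to the current action of $\alpha$. Both actions are step functions, so the state equation is again solved from jump to jump. This produces a control $\eta$, and the estimates above give $J(z,\alpha,\eta)\le u(z)+4\eps\omega(z)$. Thus $V^-=u$.

The statement about $V^+$ follows by changing the signs of $u,f,\beta$ and exchanging the players.
\end{proof}

We can now explain the meaning of {\bf A3}.

\begin{prop}\label{weight}
Assume {\bf A1} and {\bf A2}. Then {\bf A3} holds if and only if there is a smooth $g>0$ on $Q$ such that the payoff $J$, with $f$ and $\beta$ replaced by $|f|+g$ and $|\beta|+g$, is locally bounded in $z$, uniformly over all pairs of controls.
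\end{prop}

\begin{proof}
If {\bf A3} holds, take any smooth $g$ with $0<g\le\omega$ and use \eqref{int}. Conversely, consider the problem
\[
\max_{\delta,\eta}\bigl(\LL w+hw+|f|+g\bigr)=0,\qquad w=|\beta|+g\ \text{ on }Q_T .
\]
Let $\PP$ be the family of its nonnegative subsolutions with compact support. It contains $0$. Apply Lemma \ref{stage} to a member of $\PP$, with $K$ equal to its support. This shows that each member is bounded by the supremum of the modified payoffs. By Lemma \ref{perron} and (L4), $\omega=\sup\PP$ is a nonnegative classical solution. It cannot vanish at any point, because $g>0$. So it satisfies {\bf A3}.
\end{proof}

\section{Other solutions and truncations}

We say that a continuous function on $Q$ \emph{tends to $+\infty$} if its sublevel sets are compact, and that it tends to $-\infty$ if its negative tends to $+\infty$. We first characterize uniqueness for fixed data.

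\begin{prop}\label{fixed}
Let Assumption \ref{as} hold and let $u$ be the Feller solution. The following conditions are equivalent.
\begin{enumerate}[\rm(i)]
\item $u$ is the only solution for which $u/\omega$ is bounded.
\item $u_1\le u_2$ for every subsolution $u_1$ and supersolution $u_2$ such that $u_1/\omega$ and $u_2/\omega$ are bounded.
\item $u$ is the infimum of the supersolutions $v$ with $v/\omega\to+\infty$, and the supremum of the subsolutions $v$ with $v/\omega\to-\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
By (L1), (iii) implies (ii). Clearly (ii) implies (i). Assume (i), and let $\PP$ be the family of supersolutions $v\le4\omega$ which equal $4\omega$ outside a compact set. By (L1) they lie above $u$. By Lemma \ref{perron} their infimum is a solution, so it equals $u$.

Let $G_0$ be open with compact closure and let $0<\eps\le1$. Choose inductively $v_n\in\PP$ and open sets $G_n\supset\overline G_{n-1}$, with compact closures and union $Q$, such that
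\begin{itemize}
\item $v_n<u+\eps\omega$ on $\overline G_{n-1}$;
\item $v_n=4\omega$ outside a compact subset of $G_n$.
\end{itemize}
Put
\[
v(z)=\min\{v_n(z)+(n-1)\omega(z):\ n\ge1,\ z\in G_n\}.
\]
Near $\partial G_n$ the $n$-th term equals $(n+3)\omega$, while the next one is at most $(n+2)\omega$. Also, the $n$-th term is everywhere at least $(n-2)\omega$. Hence $v$ is locally the minimum of finitely many supersolutions, and $v/\omega\to+\infty$. Finally $u\le v\le u+\eps\omega$ on $G_0$. Together with (L1) and the mirror construction, this proves (iii).
\end{proof}

For a whole class of payoffs the criterion involves only the dynamics.

\begin{thm}\label{khas}
Let $\sigma$ and $i$ satisfy {\bf A1} and {\bf A2}. The following conditions are equivalent.
\begin{enumerate}[\rm(a)]
\item Problem \eqref{eq} has only one bounded solution whenever $f,h,\beta$ satisfy {\bf A1}, $f$ and $\beta$ are bounded, and $h$ is bounded above.
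\item For every starting point and every pair of controls, the probability of explosion is zero.
\item There is a nonnegative $\varphi\in\mathcal C(Q)\cap\mathcal C^{2,1}(Q\setminus Q_T)$ which tends to $+\infty$ and satisfies $\LL\varphi\le0$ for all $\delta,\eta$.
\end{enumerate}
If they fail, then uniqueness already fails for $f=0$, $\beta=1$ and some $h\le0$.
\end{thm}

\begin{proof}
Let $w$ be the Feller solution of
\begin{equation}\label{surv}
\min_{\delta,\eta}\LL w=0,\qquad w=1\ \text{ on }Q_T .
\end{equation}
By Theorem \ref{game}, $w(z)$ is the infimum of the probability of $\{\zeta=\infty\}$ over all pairs of controls. So (b) means that $w\equiv1$.

(c)$\Rightarrow$(a). Let $u_1,u_2$ be bounded solutions and let $\lambda\ge h^+$ be a constant. Then $u_2+\eps e^{\lambda(T-t)}\varphi$ is a supersolution which tends to $+\infty$. By (L1) it lies above $u_1$. Let $\eps\to0$.

(a)$\Rightarrow$(b). Suppose that $w(z_0)<1$, and put $v=(1+w)/2$. Continue $v$ by $1$ for $t>T$, with the coefficients frozen at time $T$. It remains a viscosity solution of the equation in \eqref{surv}. By (L4) its derivatives are therefore continuous up to $t=T$. Define
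\[
h_0(z,\delta)=-\frac1{v(z)}\min_\eta\LL v(z).
\]
This function is continuous, and $\max_\delta h_0=0$ by \eqref{surv}. Using a partition of unity in $z$, choose $h(z,\delta)\le0$ which satisfies {\bf A1} and $|h-h_0|\le\eps$. For this $h$ and $f=0$ we have
\begin{align*}
F[e^{-\eps(T-t)}]&=e^{-\eps(T-t)}\bigl(\eps+\max_\delta h\bigr)\ge0,\\
F[e^{\eps(T-t)}v]&=e^{\eps(T-t)}v\,\bigl(-\eps+\max_\delta(h-h_0)\bigr)\le0 .
\end{align*}
Both functions are bounded and equal to $1$ on $Q_T$. For small $\eps$ the subsolution exceeds the supersolution at $z_0$. By Proposition \ref{fixed}, applied with $\beta=\omega=1$, there is more than one bounded solution.

(b)$\Rightarrow$(c). Let $K_n$ be increasing compact sets whose interiors cover $Q$. Choose smooth functions $\rho_n$ with values in $[\frac12,1]$, equal to $1$ near $K_n$ and to $\frac12$ outside a compact set. Then choose smooth $k_n\ge0$, vanishing on $K_n$, such that $\LL\rho_n\le k_n\rho_n$ for all controls. The problem
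\[
\min_{\delta,\eta}\LL w_n-k_nw_n=0,\qquad w_n=\rho_n\ \text{ on }Q_T
\]
satisfies {\bf A3} with weight $\rho_n$. Its Feller solution is classical by (L4), and $0\le w_n\le\rho_n$.

By (L3) the sequence $w_n$ is precompact for locally uniform convergence. Every limit point is a nonnegative solution of \eqref{surv}, hence a tight supersolution, and hence at least $w=1$. Therefore $\varphi_n=1-w_n$ tends to zero locally uniformly on $Q$. By (L4) it also tends to zero in $\mathcal C^{2,1}_{loc}(Q\setminus Q_T)$. We have $\varphi_n\ge0$ and $\LL\varphi_n\le0$ for all controls, and $\varphi_n\ge\frac12$ outside a compact set. The sum of a sufficiently sparse subsequence satisfies (c).
\end{proof}

For example, let $N=1$, $\sigma=1$ and $i=\delta\eta x^2$ with $\delta,\eta\in[0,1]$. Either player can rule out explosion by choosing the action $0$. Nevertheless (b) fails, so for some $h\le0$ there are several bounded classical solutions.

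Our last result shows that the Feller solution cannot in general be reached by truncating the coefficients. We take $Q=\R^2\times(-1,T]$ and consider the Bellman problems
\begin{equation}\label{bell}
u_t+\tfrac12\Delta u+\max_{0\le\delta\le1}i(x,t,\delta)\cdot D_xu=0,\qquad u(x,T)=b(x_2),
\end{equation}
where $b(y)=\max(-1,\min(y,1))$. Let $\mathcal I$ be the set of drifts which satisfy {\bf A1}, and let $u_i$ be the Feller solution for $i\in\mathcal I$.

\begin{thm}\label{trunc}
There is $T>0$ with the following property. Let $\Phi_n\colon\mathcal I\to\R$ be arbitrary maps such that $\Phi_n(i)$ depends only on the restriction of $i$ to a set $\{|x|\le r_n\}$, where $r_n<\infty$. Then there is $i\in\mathcal I$ for which $\Phi_n(i)$ does not converge to $u_i(0,0)$.
\end{thm}

\begin{proof}
Choose $A$ so that a standard one-dimensional Brownian motion leaves $[-A,A]$ by time $1$ with probability at most $1/50$. Then choose $T>\max(37,2\pi(1+A^2))$ so that a centred normal variable of variance $T-1$ lies in $[-A-3,A+3]$ with probability at most $1/50$.

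Let $\mathcal K$ be the set of locally Lipschitz functions $c\ge0$ on $\R^2$ which vanish for $x_2\ge0$. To $c\in\mathcal K$ we assign the drift
\[
i_c(x,t,\delta)=\bigl(\delta\,T(1-t)^+(1+x_1^2),\ -(t-T+1)^+c(x)\bigr).
\]
Put $V(c)=u_{i_c}(0,0)$. By Theorem \ref{game} this is the supremum of the payoff over all controls. We take $W_0=0$. Fix $c\in\mathcal K$ and $R>0$. We will change $c$ outside $\{|x|\le R\}$ in two ways.

\emph{First, we can achieve $V\le1/6$.} Multiply $c$ by a nonnegative cutoff function with compact support. The drift is then bounded for $t\ge1$, so the event $\{\zeta=\infty\}$ is known at time $1$. On this event $b(X^2_T)\le b(W^2_T)$. The function $y\mapsto\E b(y+W^2_T-W^2_1)$ is odd and has Lipschitz constant at most $(T-1)^{-1/2}$. So every payoff is at most $(T-1)^{-1/2}\E|W^2_1|\le1/6$.

\emph{Second, we can achieve $V\ge1/3$.} Add $\min((x_1-R)^+,1)(x_2^-)^2$ to $c$. Use $\delta=1$ until $X^1$ reaches a level $R'$, and $\delta=0$ afterwards. Consider the event
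\begin{multline*}
E=\Bigl\{\sup_{0\le s\le1}|W^1_s|\le A,\quad 2\sup_{0\le s\le T}|W^1_s|\le R'-R-1,\\
|W^2_{T-1}|\ge A+3,\quad\sup_{T-1\le s\le T}|W^2_s-W^2_{T-1}|\le A\Bigr\}.
\end{multline*}
For large $R'$ its complement has probability at most $4/50$.

On $E$, as long as $\delta=1$ and $t\le1$, the function $y=X^1-W^1$ satisfies
\[
y'\ge\frac{T(1-t)}{2(1+A^2)}(1+y^2),\qquad y(0)=0 .
\]
Since $T>2\pi(1+A^2)$, the process $X^1$ reaches $R'$ before time $1$. Afterwards it stays at or above $R+1$.

If $W^2_{T-1}\ge A+3$, then on $E$ we have $X^2=W^2$ up to time $T$, and the payoff is $1$. If $W^2_{T-1}\le-A-3$, put
\[
y(s)=-X^2_{T-1+s}+W^2_{T-1+s}-W^2_{T-1}-A .
\]
On $E$ we have $y(0)\ge3$ and $y'\ge sy^2$. Hence the process explodes before $T$, and the payoff is $0$. So on $E$ the payoff equals $\mathbf 1_{\{W^2_{T-1}>0\}}$, and $V\ge\frac12-2\cdot\frac4{50}>\frac13$.

Now suppose that $\Phi_n(i)\to u_i(0,0)$ for all $i\in\mathcal I$. Alternating the two modifications, we find $c_k\in\mathcal K$, increasing indices $n_k$ and increasing radii $R_k\ge\max(k,r_{n_k})$ such that $c_{k+1}=c_k$ for $|x|\le R_k$ and
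\[
\Phi_{n_k}(i_{c_k})\le\tfrac15\quad\text{for odd }k,\qquad\Phi_{n_k}(i_{c_k})\ge\tfrac14\quad\text{for even }k .
\]
The limit $c=\lim c_k$ belongs to $\mathcal K$, and $\Phi_{n_k}(i_c)=\Phi_{n_k}(i_{c_k})$ for every $k$. Thus $\Phi_n(i_c)$ diverges, a contradiction.
\end{proof}

The theorem applies to Dirichlet and Neumann problems on expanding balls. It also applies to the approximations $u_{n,n,n}$ in the proof of \cite[Theorem 2.3]{Z}, which use the coefficients only for $|x|\le2n$. By the compactness proved there, for some drift a subsequence of them converges to a bounded classical solution of \eqref{bell} which differs from the value function.

\end{document}
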